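# A GAP THEOREM FOR THE HOEFFDING ORDER OF EXCHANGEABLE PREDICTIVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d_n$ be the highest order present when the predictive distribution of an exchangeable sequence, given $n$ observations, is expanded in orthogonal symmetric statistics. Gerdjikov, Sariev and Savov related Hoeffding decomposability to the condition that $d_n\le 1$ for all $n$. We ask how $d_n$ can grow in general, and prove a dichotomy for finite state spaces. Either the sequence is built from independent Pólya urns observed in batches, and $d_n$ is eventually constant, or $d_n\to\infty$ and $\limsup d_n/n\ge 1/2$. For two states, the second alternative implies $d_n+d_{n+1}\ge n+2$ for all large $n$. This bound is asymptotically sharp, because $d_n$ can diverge arbitrarily slowly along a subsequence.

**Key words:** Hoeffding decomposition, exchangeability, predictive distributions, Pólya urns, gap theorem

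**2020 Mathematics Subject Classification:** 60G09, 60G25, 62E10

**1. Introduction and preliminaries.** G. PECCATI [1] showed that the symmetric statistics of an exchangeable sample split into orthogonal $U$-statistics of increasing order, and called a sequence Hoeffding-decomposable when their kernels are degenerate. This property was studied for two states in [2] and for finitely many states in [3]. Recently, S. GERDJIKOV, H. SARIEV and M. SAVOV [4] announced that, under a non-triviality assumption, it holds exactly when the predictive distributions contain no terms beyond the first order. They identified the resulting processes as mixtures of the measure-valued Pólya sequences of [5].

Their result attaches to every exchangeable process a sequence of integers, the orders of its successive predictive distributions. How fast can these orders grow? Could they be of size $\log n$ or $\sqrt n$, for instance? We show that on a finite state space no such intermediate growth occurs. The earlier characterizations in [2,4], like that of conjugate priors in [6], concern linear rules, while [7] studies rational rules for two states. We allow polynomial rules whose degree increases with the sample size.

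Throughout, $\mathbb X$ is a **finite** set and $(X_n)_{n\ge1}$ is an exchangeable $\mathbb X$-valued sequence, with directing random measure $\tilde P$ and prior $Q$. We discard states of probability zero. For $k\in\mathbb C^{\mathbb X}$ and $h:\mathbb X\to\mathbb Z$, write $|k|=\sum_xk_x$ and $h\cdot k=\sum_xh(x)k_x$. Let $H_n=\{k\in\mathbb C^{\mathbb X}:|k|=n\}$, and let $e_x$ denote the unit vectors. A sample with count vector $k\in\mathbb N_0^{\mathbb X}$ has probability
$$m(k)=\mathbb E\prod_x\tilde P(x)^{k_x}.$$
We often use the fact that a polynomial of degree at most $n$ on $H_n$ is determined by its values on $H_n\cap\mathbb N_0^{\mathbb X}$.

As in [4], $SU_d(\mathbf X_{1:n})$ is the space of $U$-statistics of $\mathbf X_{1:n}=(X_1,\dots,X_n)$ with a symmetric kernel of $d$ variables. Since $\mathbb X$ is finite, these are exactly the polynomials of degree at most $d$ in the count vector.

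**Definition 1.** The *predictive order* $d_n$ is the least $d\in\{0,\dots,n\}$ such that $\mathbb P(X_{n+1}=x\mid\mathbf X_{1:n})\in SU_d(\mathbf X_{1:n})$ for every $x\in\mathbb X$.

**2. The gap theorem.** The processes of bounded order turn out to be familiar conjugate models. Let $r\ge0$, and let $S=S_1\sqcup\dots\sqcup S_r$ be a finite set whose blocks have at least two elements each. For integers $b_1,\dots,b_r\ge1$, put
$$\mathcal Z=\Big\{z\in\mathbb N_0^S:\sum_{s\in S_a}z_s=b_a\ \forall a\Big\},\qquad \Theta=\Big\{\theta\in[0,1]^S:\sum_{s\in S_a}\theta_s=1\ \forall a\Big\}.$$
Take a surjection $\zeta:\mathbb X\to\mathcal Z$ and a function $\lambda:\mathbb X\to(0,1]$ that sums to one on each fibre of $\zeta$. Define
$$P_\theta(x)=\lambda(x)\prod_{a=1}^rb_a!\prod_{s\in S}\frac{\theta_s^{\zeta_s(x)}}{\zeta_s(x)!},\qquad\theta\in\Theta.\tag{1}$$

**Definition 2.** The sequence is a *Pólya product* of degree $b=b_1+\dots+b_r$ if $\tilde P=P_\theta$, where the blocks $(\theta_s)_{s\in S_a}$ are independent Dirichlet vectors with parameters $\alpha_s>0$.

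Thus each observation records $b_a$ new draws from the $a$-th of $r$ independent Pólya urns, together with uninformative noise. The case $r=0$ is the i.i.d. case. With $N=\sum_{i\le n}\zeta(X_i)$, $A_a=\sum_{s\in S_a}\alpha_s$ and $(t)_j=t(t+1)\cdots(t+j-1)$, we have
$$\mathbb P(X_{n+1}=x\mid\mathbf X_{1:n})=\lambda(x)\prod_{a}\frac{b_a!}{(A_a+nb_a)_{b_a}}\prod_{s}\frac{(\alpha_s+N_s)_{\zeta_s(x)}}{\zeta_s(x)!}.\tag{2}$$
Hence $d_n=b$ for $n\ge b$.

**Theorem 3.** *Let $\mathbb X$ be finite. Exactly one of the following holds.*

(I) *There is a partition of $\mathbb X$ such that a.s. all the $X_n$ lie in the same class, and, given that class, the sequence is a Pólya product on it. In this case $d_n$ is eventually constant.*

(II) *$d_n\to\infty$, and $d_n+d_{n+1}>n$ for infinitely many $n$. In particular, $\limsup d_n/n\ge1/2$.*

So (I) follows from either of two weak hypotheses: that $d_n=o(n)$, or that $d_n$ is bounded along some subsequence. The next theorem shows that the two cannot be merged into a rate of growth valid for all $n$.

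**Theorem 4.** *Let $\mathbb X=\{0,1\}$.*

(a) *In case* (II), *$d_n+d_{n+1}\ge n+2$ for all large $n$.*

(b) *For every sequence $c_n\to\infty$, there is a process of type* (II) *with $d_n\le c_n$ for infinitely many $n$.*

Since $d_{n+1}\le n+1$, the least value of $\liminf(d_n+d_{n+1})/n$ over binary processes of type (II) is exactly $1$. We do not know whether (a) has an analogue for more states, or whether the constant $1/2$ in Theorem 3 is optimal.

**Corollary 5.** *If $\mathbb X$ is finite with at least two elements and $Q$ has a Lebesgue density on the simplex, then either $Q$ is Dirichlet or* (II) *holds.*

Indeed, under (I) the prior lives on a set of lower dimension unless there is one class, $r=b_1=1$ and $\zeta$ is bijective.

We first reduce Theorem 3 to the case in which every sample has positive probability.

**Lemma 6.** *Suppose $n-d_n\ge|\mathbb X|$ for some $n$. Then $\mathbb X$ has a partition such that $m(k)>0$ if and only if $k$ is supported in a single class.*

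*Proof.* Call $F\subseteq\mathbb X$ admissible if, with positive probability, $\tilde P(x)>0$ for all $x\in F$. Then $m(k)>0$ exactly when the support of $k$ is admissible.

Suppose $F$ is admissible and $F\cup\{z\}$ is not. On count vectors of total $n$ supported in $F$, the predictive probability of $z$ is a polynomial of degree at most $d_n\le n-|F|$. It vanishes whenever $k_x\ge1$ for all $x\in F$, so it vanishes identically. Taking $k=ne_x$, we see that $\{x,z\}$ is inadmissible for every $x\in F$. Consequently, admissibility of pairs is an equivalence relation, and its classes are admissible. $\square$

When $m>0$, let $p_x^n$ be the polynomial of degree at most $n$ on $H_n$ that interpolates $m(k+e_x)/m(k)$. Then $d_n=\max_x\deg p^n_x$ and
$$\sum_xp^n_x=1\quad\text{on }H_n.\tag{3}$$

**Proposition 7.** *If $m>0$ and $d_n+d_{n+1}\le n$ for all $n\ge n_0$, then $\sup_nd_n<\infty$.*

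**Proposition 8.** *If $m>0$ and $\liminf d_n<\infty$, then the sequence is a Pólya product.*

*Proof of Theorem 3.* If (II) fails, then Lemma 6 applies. Conditioning on a class does not increase the predictive orders, so Propositions 7 and 8 give the structure in (I).

Conversely, assume that structure. For $x$ in a class $C$, use $\sum_{y\in C}k_y=n$ to write each affine factor in (2) as a linear form in $(k_y)_{y\in C}$. If $b=0$, use instead $\lambda(x)\sum_{y\in C}k_y/n$. The resulting polynomial vanishes on samples from the other classes, so it is the predictive probability of $x$. Hence $d_n$ is eventually the largest of the degrees $b$, or $1$ if there are several classes and all have degree zero. In particular, (II) fails. $\square$

**3. Slowly growing orders are bounded.** We now prove Proposition 7. The first two steps follow the idea of the Ore–Sato theorem on hypergeometric terms (see [8]), which is to track irreducible factors under lattice shifts. That theorem does not apply directly, since $p^n_x$ is not assumed rational in $n$.

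For $n\ge n_0$, we have
$$p^n_x(k)\,p^{n+1}_y(k+e_x)=p^n_y(k)\,p^{n+1}_x(k+e_y)\quad\text{on }H_n.\tag{4}$$
Indeed, both sides have degree at most $n$ and equal $m(k+e_x+e_y)/m(k)$ at count vectors.

*Step 1: a potential for each factor.* Let $\omega$ be an irreducible complex polynomial on $H_0$. For $\gamma\in\mathbb Z^{\mathbb X}$, put $\omega_\gamma(k)=\omega(k-\gamma)$, a polynomial on $H_{|\gamma|}$. Let $O_n=\{\omega_\gamma:|\gamma|=n\}$, and write $\omega_\gamma+\delta$ for $\omega_{\gamma+\delta}$. Every irreducible factor of every $p_x^n$ is such a translate, for some $\omega$.

Two elements of $O_n$ have the same top-degree part, so they are proportional only if they are equal. A polynomial with period $\delta$ is constant in the direction $\delta$. Thus the quotient $G$ of $H_0\cap\mathbb Z^{\mathbb X}$ by the stabilizer of $\omega$ is a non-zero free abelian group, and it acts simply transitively on $O_n$.

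For $o\in O_n$ with $n\ge n_0$, let $v_x(o)$ be the multiplicity of $o$ in $p^n_x$. By (4) and (3),
$$v_x(o)+v_y(o+e_x)=v_y(o)+v_x(o+e_y),\qquad\min_xv_x(o)=0.$$
Hence sums of the $v_x$ along increasing lattice paths depend only on the endpoints. Any two lattice points have a common upper bound, so there is an integer function $\phi$ on $\{\gamma:|\gamma|\ge n_0\}$ with
$$\phi(\gamma+e_x)-\phi(\gamma)=v_x(\omega_\gamma).$$

For fixed $\delta$ with $|\delta|=0$, the difference $\phi(\gamma+\delta)-\phi(\gamma)$ is a signed sum of multiplicities at fixed shifts of $\omega_\gamma$. It therefore vanishes for all but finitely many $\omega_\gamma\in O_n$. If $\delta$ stabilizes $\omega$, the difference is also unchanged under $\gamma\mapsto\gamma+e_x$, so it is constant, and thus zero. Hence $\phi$ is a function of $o=\omega_\gamma$.

Suppose now that some translate of $\omega$ divides some $p_x^n$, $n\ge n_0$. Then there is $c$ such that both $\mathcal U=\{\phi>c\}$ and $\mathcal W=\{\phi\le c\}$ are non-empty. Their parts in $O_n$ satisfy
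$$\mathcal U_n+e_x\subseteq\mathcal U_{n+1},\qquad\mathcal W_n=\bigcup_x(\mathcal W_{n+1}-e_x).\tag{5}$$
So $\mathcal U_n$ is non-empty for large $n$, and $\mathcal W_n$ is non-empty for all $n\ge n_0$. In fact $\mathcal W_n$ is infinite. To see this, choose $x,y$ with $e_x-e_y\ne0$ in $G$. For any $L$ and $o\in\mathcal W_{n+L}$, the set $\mathcal W_n$ contains the $L+1$ distinct points $o-je_x-(L-j)e_y$.

*Step 2: $G$ has rank one.* Suppose the rank is at least two. Only finitely many edges of the lattice $O_n\cong G$ join $\mathcal U_n$ to $\mathcal W_n$, and the complement of a large cube is connected. So one of the two sets is finite, and it must be $\mathcal U_n$. Moreover,
$$|\mathcal U_{n+1}|-|\mathcal U_n|=|\mathcal U_{n+1}\setminus(\mathcal U_n+e_x)|\le\sum_{o\in O_n}v_x(o)\le d_n.$$
Fix $n$ with $\mathcal U_n\neq\emptyset$. Summing, and using $d_j+d_{j+1}\le j$, we get $|\mathcal U_{n+L}|\le L^2/4+O(L)$. On the other hand, there are three states whose two differences are independent in $G$. By (5), they give $|\mathcal U_{n+L}|\ge\binom{L+2}2$, a contradiction.

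Thus the map onto $G\cong\mathbb Z$ is $\delta\mapsto h\cdot\delta$ for some $h:\mathbb X\to\mathbb Z$. We normalize $h$ so that $\min h=0$, and put $\beta=\max h$. The values of $h$ have greatest common divisor one. The polynomial $\omega$ depends only on $h\cdot k$ and is irreducible, so we may take $\omega=h\cdot k+\alpha$. We identify $h\cdot k+\alpha-j\in O_n$ with $j\in\mathbb Z$. Adding $e_x$ then adds $h(x)$.

*Step 3: a persistent factor.* We claim that, after possibly replacing $h$ by $\beta-h$, there is a function $t=h\cdot k+\mathrm{const}$ such that
$$t\text{ divides }p^n_x\text{ for all large }n\text{ and all }x\text{ with }h(x)>0.\tag{6}$$
The values of $h$ generate a cofinite subsemigroup of $\mathbb N_0$. By (5), some $\mathcal U_{n_*}$ therefore contains an integer interval $[j_0,j_0+\beta]$. Then $\mathcal U_n\supseteq[j_0,j_0+\beta+(n-n_*)\beta]$ for $n\ge n_*$.

The set $\mathcal W_{n_*}$ has a point on one side of this interval. Replacing $h$ by $\beta-h$ exchanges the sides, so we may assume it is the left one. The sets $\mathcal W_n^-=\mathcal W_n\cap(-\infty,j_0)$ satisfy
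$$\mathcal W^-_n=\mathcal W^-_{n+1}-h(\mathbb X).$$
Their maximum $j_1$ is thus independent of $n\ge n_*$. If $h(x)>0$, then $j_1<j_1+h(x)<j_0+\beta$, so $j_1+h(x)\in\mathcal U_{n+1}$. Hence $v_x(j_1)>0$ at level $n$, which proves (6).

*Step 4: restriction to lines.* Let $\mathcal H$ be the set of functions $h$ obtained from all factors of all $p_x^n$, $n\ge n_0$, each oriented as in (6). If $\mathcal H$ is empty, then $d_n=0$ for $n\ge n_0$. Otherwise choose $h_1,\dots,h_q\in\mathcal H$ forming a basis of the span of $\mathcal H$ modulo constants. Let $t_1,\dots,t_q$ satisfy (6) for $n\ge n_1$. The map $t=(t_1,\dots,t_q)$ sends $H_n$ onto $\mathbb C^q$, and each $p^n_x$ is a product of affine functions of $t$.

At $t=0$, only states with $h_1(x)=\dots=h_q(x)=0$ contribute to (3). Every $h\in\mathcal H$ is constant on these states, so their polynomials $p^n_x$ have the same factors and are proportional. Fix one such state $y$. By (3), $p^n_y\ne0$ at $t=0$ for every $n\ge n_1$.

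Now fix $i$ and restrict all polynomials to the axis on which $t_i=u$ and $t_l=0$ for $l\ne i$. Only states in $E=\{x:h_l(x)=0\ \forall l\ne i\}$ survive. Adding such a state preserves the axis and replaces $u$ by $u+h_i(x)$. Fix $n\ge n_1$ and define
$$Tg(u)=\sum_{x\in E}p^n_x(u)\,g(u+h_i(x))=\sum_lM_l(u)\,\Delta^lg(u),$$
where $\Delta$ is the forward difference and $M_l=\sum_{x\in E}\binom{h_i(x)}lp^n_x$.

Let $\sigma=\max_l(\deg M_l-l)$, which is finite because $M_0=1$. If $g$ is monic of degree $D$, then $\deg Tg\le D+\sigma$. The coefficient of $u^{D+\sigma}$ in $Tg$ is a fixed non-trivial linear combination of the polynomials $D(D-1)\cdots(D-l+1)$. Therefore
$$\deg Tg=\deg g+\sigma\quad\text{whenever }\deg g\text{ is large enough}.\tag{7}$$

Put $g_{n,j}(k)=\prod_{l=0}^{j-1}p_y^{n+l}(k+le_y)$. Iterating (4) gives
$$p^n_x(k)\,g_{n+1,j}(k+e_x)=g_{n,j}(k)\,p_x^{n+j}(k+je_y).$$
Summing over $x$, we find that $Tg_{n+1,j}=g_{n,j}$ on the axis.

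Let $\delta_l$ be the degree of $p_y^l$ on the axis. Since adding $e_y$ does not change $t$, the degree of $g_{n,j}$ on the axis is $\delta_n+\dots+\delta_{n+j-1}$. Either $\delta_l=0$ eventually, or these degrees tend to infinity with $j$. In the latter case, (7) gives $\delta_{n+j}=\delta_n-\sigma$ for all large $j$. In both cases $(\delta_l)$ is bounded.

Each affine factor of $p_y^l$ is non-zero at $t=0$ and non-constant on at least one of the $q$ axes. Hence $\deg p^l_y$ is bounded. Finally, (4) shows that $\deg p^l_x-\deg p^l_y$ does not depend on $l\ge n_0$. This proves Proposition 7. $\square$

**4. Bounded order along a subsequence.** To prove Proposition 8, we determine first the support of $Q$ and then its density.

The next lemma is a version of a conjecture of Clarke and Cox [9, Conjecture 4.8], which was settled by Baumbach and Winter [10]. We give a direct proof, because we need the lattice points and the weights as well as the shape of the polytope. We write $\tau^z=\prod_s\tau_s^{z_s}$.

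**Lemma 9.** *Let $S$ and $Z\subset\mathbb N_0^S$ be finite. Suppose that $\sum_sz_s$ is constant on $Z$, but no coordinate is. Let $w:Z\to(0,\infty)$ satisfy $\sum_zw(z)\tau^z=1$ on $\operatorname{conv}Z$. Then $Z=\mathcal Z$ for some blocks $S_a$ and integers $b_a$ as in Section 2, and*
$$w(z)=\prod_ab_a!\,b_a^{-b_a}\Big/\prod_sz_s!.$$

*Proof.* The identity extends to the affine hull $\operatorname{aff}Z$. For $\tau$ in the relative interior of $\operatorname{conv}Z$, let $\bar\tau=\sum_zw(z)\tau^zz$. Differentiating the identity in the direction $\bar\tau-\tau$ gives $\sum_s\bar\tau_s(\bar\tau_s-\tau_s)/\tau_s=0$. Since $\sum_s(\bar\tau_s-\tau_s)=0$, we obtain $\sum_s(\bar\tau_s-\tau_s)^2/\tau_s=0$. Thus
$$\sum_zw(z)\tau^zz=\tau\quad\text{on }\operatorname{aff}Z.$$
In particular, $\operatorname{conv}Z=\operatorname{aff}Z\cap[0,\infty)^S$.

Parametrize an edge of $\operatorname{conv}Z$ by $\tau(u)=z^0+ug$, $0\le u\le\ell$, where $g$ is a primitive integer vector. The probabilities $w(z)\tau(u)^z$ have mean $\tau(u)$, so they are carried by the points $z^0+jg$ of the edge. They define an integer variable $j$ with mean $u$, whose variance $V(u)$ is a polynomial. Because $\sum_sg_s=0$,
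$$\frac d{du}\log\tau(u)^{z^0+jg}=(j-u)\rho(u),\qquad\rho(u)=\sum_{s:\,g_s\ne0}\frac{g_s}{u+z^0_s/g_s}.$$
Differentiating the mean gives $\rho V=1$, so $\rho$ has no zeros.

The poles of $\rho$ include $0$ and $\ell$. Those in $(-\infty,0]$ have positive residues, and those in $[\ell,\infty)$ have negative residues. Two consecutive poles on the same side would have a zero between them. So $0$ and $\ell$ are the only poles, and
$$V(u)=\frac{u(\ell-u)}{\kappa\ell},\qquad\kappa=\sum_s\max(g_s,0).$$
As $j$ is an integer, $V(u)\ge u-u^2$. Letting $u\downarrow0$ gives $\kappa=1$. Hence $g=e_s-e_{s'}$, with $z^0_s=0<z^0_{s'}$.

Fix a vertex $z^0$, with support $\{s_1,\dots,s_r\}$. The edges at $z^0$ span the directions of $\operatorname{aff}Z$, and each has direction $e_s-e_{s_a}$ with $z^0_s=0$. A given $s$ cannot occur with two indices $a\ne a'$, since then $z^0\pm\varepsilon(e_{s_a}-e_{s_{a'}})\in\operatorname{conv}Z$. No coordinate is constant, so every $s$ outside the support occurs, and so does every $a$. This defines blocks $S_a\ni s_a$ such that
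$$\operatorname{aff}Z=\Big\{\tau:\sum_{s\in S_a}\tau_s=b_a\ \forall a\Big\},\qquad b_a=z^0_{s_a}.$$
By homogeneity in each block, $\sum_zw(z)\tau^z=\prod_a\big(\sum_{s\in S_a}\tau_s/b_a\big)^{b_a}$. It remains to compare coefficients. $\square$

*Proof of Proposition 8.* Fix $d\ge1$ and an infinite set $\mathcal N$ with $d_n\le d$ for $n\in\mathcal N$. All limits below are taken along $\mathcal N$.

*Step 1: the support of $Q$.* The polynomials $\mu\mapsto p^n_x(n\mu)$ have degree at most $d$ and are bounded on increasingly fine grids in the simplex. After thinning $\mathcal N$, they converge to polynomials $\Pi_x(\mu)$.

Let $\mathcal S$ be the support of $Q$, and put $L_\mu(P)=\sum_x\mu_x\log P(x)$. If $L_\mu$ has a unique maximizer on $\mathcal S$, with finite value, then $\Pi(\mu)$ is that maximizer. Indeed, take count vectors $k_n$ with the same support as $\mu$ and $k_n/n\to\mu$. The posterior is proportional to $\exp(nL_{k_n/n})\,dQ$, so it concentrates at the maximizer.

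This applies to every $\mu\in\mathcal S$, by Gibbs' inequality, and gives $\Pi(\mu)=\mu$ there. It also applies to almost every positive $\mu$. To see this, note that $\mu\mapsto\max_{\mathcal S}L_\mu$ is convex, and finite because $m>0$. Wherever it is differentiable, its gradient equals $\log P$ for each maximizer $P$.

By continuity, $\mathcal S$ is the image of the simplex under $\Pi$. Moreover, for almost every $\mu$, the function $\mu'\mapsto L_\mu(\Pi(\mu'))$ is maximal at $\mu$. Extending $\Pi$ homogeneously of degree zero, we obtain the rational identity
$$\sum_x\mu_x\,d\log\Pi_x=0.$$

We now use the argument behind Horn uniformization, due to Kapranov [11] and Huh [12]. Write
$$\Pi_x=w_x|\mu|^{-B(x)}\prod_{s\in S}\omega_s^{\zeta_s(x)},$$
where the $\omega_s$ are the irreducible homogeneous factors that occur, not proportional to each other or to $|\mu|$. The identity becomes
$$\sum_s(\zeta_s\cdot\mu)\frac{d\omega_s}{\omega_s}=(B\cdot\mu)\frac{d|\mu|}{|\mu|}.$$
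Comparing poles shows that $\omega_s$ divides $\zeta_s\cdot\mu$ and that $|\mu|$ divides $B\cdot\mu$. So we may take $\omega_s=\zeta_s\cdot\mu$. Then each $\zeta_s$ is non-constant, $\sum_s\zeta_s=B$ is constant, and $w_x>0$.

If $S$ is empty, the sequence is i.i.d. Otherwise, since $\sum_x\Pi_x=1$, Lemma 9 applies to $Z=\zeta(\mathbb X)$ and $w(z)=\sum_{\zeta(x)=z}w_x$. It yields $\mathcal S=\{P_\theta:\theta\in\Theta\}$, with $P_\theta$ as in (1). Thus $\tilde P=P_\theta$, where $\theta$ has a law $\pi$ of full support on $\Theta$.

*Step 2: the density of $\pi$.* Omit one element from each $S_a$. Call the remaining sets $S_a'$ and their union $S'$, and use $(\theta_s)_{s\in S'}$ as coordinates. Below, $a$ denotes the block containing $s$. Put
$$N=\sum_{i\le n}\zeta(X_i),\qquad\xi_s=\frac{N_s}{nb_a},\qquad E_a=\sum_{t\in S'_a}\theta_t\partial_t,\qquad V_s=\theta_s(\partial_s-E_a).$$

The parameter $\theta$ is linear in $\tilde P$. For $n\in\mathcal N$, the posterior mean $\mathbb E[\theta_s\mid\mathbf X_{1:n}]$ is therefore a polynomial of degree at most $d$ in $k$. At count vectors it depends only on $N$. For large $n$, interpolation shows that it is invariant under a fixed integer basis of the kernel of $k\mapsto N$. Hence it is a polynomial of degree at most $d$ in $\xi$.

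Set $\psi^n_s(\xi)=nb_a(\mathbb E[\theta_s\mid N]-\xi_s)$. Given $\theta$, the blocks of $N$ are independent multinomial vectors. For smooth $g$, Taylor's formula at $\theta$ gives
$$\mathbb E[\psi^n_s(\xi)g(\xi)]=nb_a\,\mathbb E[(\theta_s-\xi_s)g(\xi)]\longrightarrow-\int V_sg\,d\pi.$$
The law of $\xi$ tends to $\pi$, whose Gram matrix on polynomials of degree at most $d$ is invertible. So $\psi^n_s$ converges to a polynomial $\psi_s$, and
$$\int(V_s+\psi_s)g\,d\pi=0\qquad\text{for all smooth }g\text{ and all }s\in S'.\tag{8}$$

In the interior of $\Theta$, the fields $V_s$ form a basis at every point. Thus (8) expresses each first derivative of the distribution $\pi$ as a smooth function times $\pi$. It follows that $\pi$ has a smooth positive density $f$ there, and that $V_s\log f=\psi_s-\operatorname{div}V_s$ is a polynomial.

Solving for the derivatives gives $d\log f=\sum_{s\in S}\eta_s\,d\theta_s/\theta_s$, with polynomials $\eta_s$. This form is closed, so each $\eta_s$ is constant on $\{\theta_s=0\}$, say equal to $\alpha_s-1$. After subtracting $\sum_s(\alpha_s-1)\,d\theta_s/\theta_s$, we are left with a closed polynomial form. Hence, for some polynomial $U$,
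$$f=e^U\prod_{s\in S}\theta_s^{\alpha_s-1},\qquad\psi_s=\alpha_s-A_a\theta_s+V_sU.\tag{9}$$
Here $A_a=\sum_{s\in S_a}\alpha_s$, and $\alpha_s>0$ because $f$ is integrable.

*Step 3: $U$ is constant.* Suppose that $U$ has degree $e\ge1$, with top homogeneous part $U_e$. We have
$$V_s\theta^N=\Big(N_s-\theta_s\sum_{t\in S_a}N_t\Big)\theta^N.\tag{10}$$
Applying (8) to $\theta^Ng$ therefore gives
$$\mathbb E[(\theta_s-\xi_s)g\mid N]=(nb_a)^{-1}\,\mathbb E[(V_s+\psi_s)g\mid N].$$

For a polynomial $g(\theta,\xi)$, define
$$D_sg=\int_0^1(\partial_{\theta_s}g)(\xi+u(\theta-\xi),\xi)\,du,\qquad\mathcal Ag=\sum_{s\in S'}b_a^{-1}(V_s+\psi_s)D_sg,$$
where $V_s$ and $\psi_s$ refer to the variable $\theta$. Since $g(\theta,\xi)-g(\xi,\xi)=\sum_s(\theta_s-\xi_s)D_sg$, we obtain
$$\mathbb E[g\mid N]=g(\xi,\xi)+n^{-1}\mathbb E[\mathcal Ag\mid N].$$
Iterating, for every $J$ and uniformly in $N$,
$$\mathbb E[\theta_s\mid N]=\sum_{j=0}^Jn^{-j}(\mathcal A^j\theta_s)(\xi,\xi)+O(n^{-J-1}).$$
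The left side has degree at most $d$ for large $n\in\mathcal N$, and the possible values of $\xi$ form increasingly fine grids in $\Theta$. By induction on $j$, every polynomial $(\mathcal A^j\theta_s)(\xi,\xi)$ has degree at most $d$.

Put $R_s=-\theta_sE_aU_e/b_a$ and $\mathcal A_0=\sum_sR_sD_s$. By (9), $\mathcal A_0$ raises the degree of homogeneous polynomials by $e$, while $\mathcal A-\mathcal A_0$ raises degrees by less than $e$. So $(\mathcal A_0^j\theta_s)(\xi,\xi)$ is the homogeneous part of degree $1+je$ of $(\mathcal A^j\theta_s)(\xi,\xi)$. It therefore vanishes for large $j$.

Let $\vartheta(\xi,\varepsilon)$ be the formal power series in $\varepsilon$ that solves $\vartheta=\xi+\varepsilon R(\vartheta)$. Then $g(\vartheta,\xi)=g(\xi,\xi)+\varepsilon(\mathcal A_0g)(\vartheta,\xi)$, and so
$$\vartheta_s=\sum_j\varepsilon^j(\mathcal A_0^j\theta_s)(\xi,\xi).$$
Thus $\vartheta$ is a polynomial in $(\xi,\varepsilon)$. We conclude by a standard observation on polynomial inverses (cf. [13]). By the chain rule, $\det(I-\varepsilon R'(\vartheta))$ is a unit of the polynomial ring, so it equals $1$. Its coefficient of $\varepsilon$ gives $\operatorname{div}R=0$. However,
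$$\operatorname{div}R=-\sum_ab_a^{-1}(|S'_a|+E_a)E_aU_e,$$
and the operator on the right multiplies each non-constant monomial by a negative number. Hence $U_e=0$, a contradiction.

With $U$ constant, (8)–(10) give
$$\Big(A_a+\sum_{t\in S_a}N_t\Big)\int\theta_s\theta^N\,d\pi=(\alpha_s+N_s)\int\theta^N\,d\pi$$
for every $N\in\mathbb N_0^S$ and $s\in S'$. By summation, this holds for all $s\in S$. So $\pi$ has the moments of a product of Dirichlet laws, and is equal to that product. $\square$

**5. Two-colour sequences.** We identify $Q$ with the law of $\tilde P(1)$ on $[0,1]$. Case (I) now means that $Q$ is a beta law, is a point mass, or is carried by $\{0,1\}$.

*Proof of Theorem 4(a).* In case (II), $m>0$. Let $p(k)$ and $q(k)$ be the predictive polynomials for state $1$ after $n$ and $n+1$ observations, as functions of the number $k$ of ones. The martingale property gives
$$p(k)=p(k)q(k+1)+(1-p(k))q(k),\qquad k=0,\dots,n.$$
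So $p\,(1-\Delta q)-q$ has at least $n+1$ zeros. By Theorem 3, $d_n,d_{n+1}\ge2$ for large $n$. This polynomial then has degree exactly $d_n+d_{n+1}-1$, which proves (a). $\square$

For (b), we show that the order at one distant time can be made small without changing the early part of the process.

**Lemma 10.** *Let $Q$ have infinite support, and let $J\ge1$. For all large $n$, there is a prior with a positive density that has the same first $J$ moments as $Q$ and satisfies $d_n\le J+1$.*

*Proof.* Let $U$ range over a compact set of real polynomials of degree at most $J$ with $U(0)=0$. All estimates below are uniform in $U$. Put $v=U'$, $M=n+2$ and $x=(k+1)/M$. We seek a prior whose predictive probability at time $n$ is
$$p(k)=x+x(1-x)v(x)/M,$$
a polynomial of degree at most $J+1$. This holds if the probability of $k$ ones in $n+1$ trials is proportional to $y(k)$, where
$$y(0)=1,\qquad\Delta y(k)=a(k)y(k),\qquad a(k)=\frac{v(x)}{M-xv(x)}.$$

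Define
$$f_j(\theta)=\sum_{i=0}^j(-1)^{j-i}\binom ji\frac{(M+1)_i}{i!}\theta^i,\qquad f=\sum_{j=0}^{n+1}\Delta^jy(0)f_j.$$
The beta integral gives
$$M\binom{n+1}k\int_0^1\theta^k(1-\theta)^{n+1-k}f_j(\theta)\,d\theta=\sum_i(-1)^{j-i}\binom ji\binom{k+i}i=\binom kj.$$
By Newton's formula, the same transform of $f$ is $y(k)$. It remains to show that $f$ is positive and to adjust its moments.

On $[0,1]$ we have $|f_j|\le(4M)^j/j!$ for $j\le n+1$, and $M^{-j}f_j\to\theta^j/j!$ uniformly for each fixed $j$. For large $n$, the function $a$ is analytic and bounded by $C/M$ on the complex disc of radius $6M$. Cauchy's estimate gives
$$|\Delta^la(i)|\le(C/M)\,l!\,(5M)^{-l},\qquad i+l\le n+1.$$
The discrete Leibniz rule reads
$$\Delta^{j+1}y(0)=\sum_{i=0}^j\binom ji\Delta^iy(0)\,\Delta^{j-i}a(i).\tag{11}$$
Hence $Y_j=|\Delta^jy(0)|(5M)^j/j!$ satisfies $(j+1)Y_{j+1}\le5C\sum_{i\le j}Y_i$, and so $Y_j\le(5C)_j/j!$. The $j$-th term of $f$ is thus bounded by the summable sequence $(4/5)^j(5C)_j/j!$.

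For fixed $i$ and $l$, we have $M^{l+1}\Delta^la(i)\to v^{(l)}(0)$. Induction in (11) then gives $M^j\Delta^jy(0)\to(e^U)^{(j)}(0)$. By dominated convergence, $f\to e^U$ uniformly on $[0,1]$. For large $n$, the normalized $f$ is therefore a positive density with $d_n\le J+1$.

Let $\Psi(U)$ be the vector of the first $J$ moments of the density proportional to $e^U$. By the mean-value parametrization of regular exponential families [14, Theorem 3.6], $\Psi$ is a homeomorphism onto the interior of the convex hull of $\{(\theta,\dots,\theta^J):0\le\theta\le1\}$. The moment vector $c^0$ of $Q$ lies in this interior, because $Q$ has infinite support.

The moment vector $\Psi_n(U)$ of the normalized $f$ is continuous in $U$ and converges locally uniformly to $\Psi(U)$. For large $n$, the map $c\mapsto c^0+c-\Psi_n(\Psi^{-1}(c))$ therefore sends a small closed ball around $c^0$ into itself. Brouwer's theorem gives a fixed point, and hence a polynomial $U$ with $\Psi_n(U)=c^0$. $\square$

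*Proof of Theorem 4(b).* Start from a prior $Q_1$ with infinite support, mean $1/2$ and non-zero third central moment, and put $J_1=3$. Given $Q_i$ and $J_i$, Lemma 10 provides $n_i>J_i$ and a prior $Q_{i+1}$ of infinite support such that:

- $Q_{i+1}$ has the same first $J_i$ moments as $Q_i$;
- under $Q_{i+1}$, we have $d_{n_i}\le J_i+1\le c_{n_i}$.

Put $J_{i+1}=n_i+1$ and continue. Each moment is eventually constant, so the $Q_i$ converge weakly to a prior $Q$. Since $d_n$ depends only on the first $n+1$ moments, $Q$ satisfies $d_{n_i}\le c_{n_i}$ for every $i$.

Every prior of type (I) with mean $1/2$ is symmetric, whereas $Q$ has a non-zero third central moment. By Theorem 3, $Q$ is of type (II). $\square$
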